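# SPARSE LINEAR REGRESSION WITH POLYLOGARITHMICALLY MANY RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the subset selection problem in which several responses are to be explained by the same $k$ out of $n$ features. We show that this problem is tractable for every design matrix and every support, once there are polylogarithmically many responses and the coefficients have random signs. A polynomial time algorithm finds about $(2+\epsilon)k$ features that fit the data as well as the true model, or about $(1+\epsilon)k$ features whose loss is larger by a factor $O(1/\epsilon)$. No restricted isometry, incoherence or eigenvalue condition is needed. Under Gaussian noise, this gives the prediction rate of an estimator that knows the support. In compressed sensing, it recovers jointly sparse signals from any full spark matrix with $(1+\epsilon)k+2$ rows, where previous methods needed about $k$ signals. The algorithm learns weights for the determinantal point process behind Shu's $\eta$-greedy method, and then uses that method to round.

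## 1. Introduction

In sparse linear regression, we look for a few columns of a matrix whose span is close to a given response. In multi-task learning, array processing and the decoding of interleaved codes, several responses share the same columns.

Formally, let $A\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$, and let $B\in\mathbb R^{m\times r}$ contain $r$ responses. For $T\subseteq[n]$, write $A_T$ for the corresponding column submatrix, and set
$$\ell(A_T,B)=\min_Z\|A_TZ-B\|^2 .$$
Norms and inner products are Euclidean for vectors and Frobenius for matrices. We want a small set $T$ for which this loss is small.

In the worst case, this is hard even if we may use many extra features. Foster, Karloff and Thaler [16] showed that when $k$ columns fit exactly, no efficient algorithm finds $k\,2^{\log^{1-c}n}$ columns that fit well, for any $c>0$, unless NP has randomized quasipolynomial time algorithms. One can match the loss of $k$ features using $O(\kappa k)$ features, where $\kappa$ is the restricted condition number [1]. The exponent of $\kappa$ is optimal under a small set expansion hypothesis [21].

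Shu [24, 25] proposed a method that is not built around conditioning. It draws $T$ from a determinantal point process, computes the expected loss using hyperbolic polynomials, and rounds by conditional expectations. The question of when this recovers a sparse signal is left unfinished in [24, Section 5]. We will show that, after a suitable reweighting of the columns, it succeeds on every matrix.

Our model is
$$B=AX+E,$$
where the nonzero rows $X_j$ of $X\in\mathbb R^{n\times r}$ are indexed by a set $S$ with $|S|\le k\le n$. The matrices $A$ and $E$, the set $S$ and the magnitudes $|X_{js}|$ are fixed and arbitrary. **Only the signs of the entries of $X$ are random**, and they are independent and uniform.

We say that $X$ is *$\rho$-spread* if
$$\|X_j\|^2\ge\rho\,\max_s X_{js}^2\qquad\text{for all } j\in S .$$
Thus each relevant feature takes part in effectively at least $\rho$ responses. If $X_{js}=\pm x_j$, then $\rho=r$, whatever the sizes of the $x_j$. If each row has i.i.d. centered Gaussian entries, we may condition on the magnitudes, and $\rho=\Omega(r/\log(nr))$ with high probability.

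We normalize so that $\|a_i\|=1$ for all $i$ and $\sum_j\|X_j\|\le1$. The second normalization only requires a crude upper bound, since the accuracy $\zeta$ below enters the running time logarithmically.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $1<\alpha\le2$ and $0<\epsilon,\zeta\le1$. Suppose that $X$ is $\rho$-spread, where*
$$\rho\ge C\epsilon^{-5}\log^3(n/\epsilon).$$
*Given $A,B,k,\alpha,\epsilon,\zeta$, Algorithm 1 returns a set $T$ with $|T|\le\lceil(\alpha+\epsilon)k\rceil+1$. With probability at least $1-1/n$,*
$$\ell(A_T,B)^{1/2}\le\frac{\alpha}{2\sqrt{\alpha-1}}\,\|E\|+\zeta .$$
*The expected running time is polynomial in $m$, $n$, $r$, $1/\epsilon$ and $\log\frac1{(\alpha-1)\zeta}$.*

The probability is over the signs and the algorithm. Running time counts real arithmetic operations, square roots, and draws of uniform or Gaussian variables.

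At $\alpha=2$, the coefficient of $\|E\|$ is exactly 1. In Section 4 we use this to obtain prediction error $O(\sigma^2kr)$ under Gaussian noise of variance $\sigma^2$, for every design. In Section 5 we take $\alpha$ near 1, and recover $X$ exactly from $AX$ whenever every $\lceil(1+\epsilon)k\rceil+1$ columns of $A$ are independent.

The random signs cannot be dropped. The hard instances of [16, Proposition 6] have $0/1$ solutions, and repeating their response $r$ times gives hard instances that are $r$-spread.

Earlier guarantees for shared supports are of two kinds.

- **Assumptions on $A$.** These include the average case analyses of greedy and convex methods [17, 12], the analysis of the group Lasso under a restricted eigenvalue condition [22], and recovery with $O(k)$ rows and $O(\log n)$ responses when $A$ is Gaussian [3].
- **Assumptions on the rank of $X$.** The MUSIC method [14, 7] works for any $A$ in which every $k+1$ columns are independent, but it needs $X$ to have rank $k$, and so $r\ge k$. When the rank is smaller, part of the support must first be found by other means [20].

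To our knowledge, no polynomial time recovery guarantee for arbitrary full spark matrices was known with $r=o(k)$ responses. For a single response, Chandrasekaran, Meka and Stavropoulos [4] treat arbitrary designs with a uniformly random support, and obtain mean squared error of order $k^2/\sqrt m$ up to logarithmic factors. Our theorem does not cover a single response. It does allow any support, and it gives error of order $k/m$.

The idea of the algorithm is as follows. We keep a target inclusion probability for each column, and choose weights so that the determinantal process meets these targets. We then raise the targets of the columns that correlate with the residual. As long as the loss is too large, the true columns gain on the others, provided that their contributions to the residual do not cancel.

Random signs prevent cancellation for any fixed weights. The difficulty is that the weights are learned from those same signs, over far more rounds than there are responses. We resolve this by arranging that a round reveals information about the row $X_j$ only in proportion to the chance that column $j$ is promoted. Each column is promoted only $O(\epsilon^{-2}\log n)$ times.

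Several of these ingredients have precedents.

- Our weights are a regularized form of the radial isotropic position of Barthe and Forster [2, 15], which was used for subspace recovery in [18].
- Multiplicative reweighting toward a hidden small set appears in [5], and it is combined with radial isotropy in [19].
- Controlling the reuse of random data through likelihood ratios comes from adaptive data analysis [11]. Keeping a separate account for each row is in the spirit of [13].

Section 2 describes the weighted process and the algorithm. Section 3 proves that cancellation does not occur. Sections 4 and 5 prove Theorem 1.1 and its consequences.

## 2. Reweighting the Determinantal Point Process

### 2.1. Expected Loss and Rounding.

For $w\in\mathbb R^n_{>0}$, define
$$N=\Big(I+\sum_iw_ia_ia_i^\intercal\Big)^{-1},\qquad \tau_i=w_i\,a_i^\intercal Na_i,$$
and
$$d(w)=\sum_i\tau_i=\operatorname{tr}(I-N),\qquad \eta(w)=\langle B,NB\rangle .$$
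Note that $0\prec N\preceq I$ and $\tau_i\le1$.

For the process with $\Pr(T)\propto\det(A_T^\intercal A_T)\prod_{i\in T}w_i$, the numbers $\tau_i$ are the inclusion probabilities, $d(w)$ is the expected size and $\eta(w)$ is the expected loss [8]. We use this only as motivation.

The next lemma says that one set can do about as well as both expectations at once. It combines the rounding method of [24], which is in the tradition of [10], with Darroch's bound on the mode of a sum of Bernoulli variables [6]. A similar comparison appears in [9].

**Lemma 2.1.** *If $K\ge d(w)+1$ is an integer, then in polynomial time we can find $T$ with $|T|\le K$ and $\ell(A_T,B)\le\eta(w)$.*

*Proof.* Let $M=A\operatorname{diag}(w)^{1/2}$, and let $MM^\intercal$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $f_i$. Then
$$\eta(w)=\sum_i\frac{\|B^\intercal f_i\|^2}{1+\lambda_i}.$$
If $A$ has rank at most $K$, a column basis suffices. Otherwise, draw a set $T$ of size $K$ with probability proportional to $\det(M_T^\intercal M_T)$.

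For any vector $b$, the matrix determinant lemma gives
$$\det\big(M_T^\intercal(I+bb^\intercal)M_T\big)=\det(M_T^\intercal M_T)\big(1+\|b\|^2-\ell(A_T,b)\big).$$
Both sides vanish if the columns of $M_T$ are dependent. Let $c_K$ denote the sum of the principal minors of order $K$. Summing over $T$ gives Shu's formula
$$\mathbb E\,\ell(A_T,b)=\|b\|^2+1-\frac{c_K(M^\intercal(I+bb^\intercal)M)}{c_K(M^\intercal M)}.\tag{2.1}$$

Write $e_K$ for the elementary symmetric polynomial, and $\lambda^{(i)}$ for $\lambda$ with entry $i$ removed. Since $c_K$ depends only on the nonzero eigenvalues, we can evaluate it in the singular bases of $M$. The denominator in (2.1) is $e_K(\lambda)$, and the numerator is $e_K(\lambda)+\sum_i(b^\intercal f_i)^2\lambda_ie_{K-1}(\lambda^{(i)})$. Hence
$$\mathbb E\,\ell(A_T,B)=\sum_i\|B^\intercal f_i\|^2\,\frac{e_K(\lambda^{(i)})}{e_K(\lambda^{(i)})+\lambda_ie_{K-1}(\lambda^{(i)})}.$$

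To bound this by $\eta(w)$, it suffices to prove the following claim and apply it to each $\lambda^{(i)}$: if $x\ge0$ and $\sum_l x_l/(1+x_l)\le K-1$, then $e_K(x)\le e_{K-1}(x)$.

Suppose instead that $e_K(x)>e_{K-1}(x)$. Then $x\neq0$ and $K\ge2$. For each $l$ we have
$$e_q(x)=e_q(x^{(l)})+x_le_{q-1}(x^{(l)}),$$
and the sequence $e_q(x^{(l)})$ is log-concave by Newton's inequalities. If $e_{K-1}(x^{(l)})\le e_{K-2}(x^{(l)})$, it would follow that $e_K(x^{(l)})\le e_{K-1}(x^{(l)})$, and then that $e_K(x)\le e_{K-1}(x)$. So $e_{K-1}(x^{(l)})>e_{K-2}(x^{(l)})$, which gives $e_{K-1}(x)>(1+x_l)e_{K-2}(x^{(l)})$. Therefore
$$(K-1)e_{K-1}(x)=\sum_lx_le_{K-2}(x^{(l)})<e_{K-1}(x)\sum_l\frac{x_l}{1+x_l},$$
a contradiction.

Finally, conditioned on $U\subseteq T$, the set $T\setminus U$ follows the same kind of process for the columns projected orthogonally to $A_U$. Thus (2.1), applied to the projected data, computes every conditional expectation from characteristic polynomials. We add columns one at a time, each time minimizing the conditional expected loss. This is the $\eta$-greedy method of [24], and it never increases that expectation. □

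### 2.2. Prescribing the Inclusion Probabilities.

Fix $\delta>0$ and a cap $W\ge1$. Given targets $\pi\in\mathbb R^n_{>0}$, the procedure $\mathrm{Balance}(\pi)$ starts from $w=\pi$. While some $i$ has $w_i<W$ and $\tau_i<\pi_i$, it takes the first such $i$ and multiplies $w_i$ by $1+\delta$. At the end, we call $i$ *active* if $w_i<W$.

**Lemma 2.2.** *The output satisfies $d(w)\le(1+\delta)\sum_i\pi_i$. Active indices have $\tau_i\ge\pi_i$, and inactive indices have $a_i^\intercal Na_i\le1/W$.*

*Proof.* Initially $\tau_i\le\pi_i$. Increasing $w_i$ decreases $N$ in the semidefinite order. So an update multiplies $\tau_i$ by at most $1+\delta$, and increases no other $\tau_l$. It follows that $\tau_i\le(1+\delta)\pi_i$ throughout. The other two statements follow from the stopping rule and from $\tau_i\le1$. □

### 2.3. Promoting Columns.

Let $y_1,\dots,y_r$ be the columns of $N^{1/2}B$. For active $i$, define
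$$u_i=\frac{N^{1/2}a_i}{\|N^{1/2}a_i\|},\qquad g_i=\sum_s(u_i^\intercal y_s)^2=\frac{\|B^\intercal Na_i\|^2}{a_i^\intercal Na_i}.$$
For inactive $i$, set $u_i=0$ and $g_i=0$. In computations, a Cholesky factor can replace $N^{1/2}$.

We want to promote column $i$ with probability nearly proportional to its *score* $g_i$. Fix $0<\beta\le1/3$, and set $\omega=\delta/\sqrt{2\log(2n/\beta)}$. Let $z$ be distributed as $\mathcal N(0,\omega^2I)$ conditioned on $\max_i|u_i^\intercal z|\le\delta$. By a union bound, the conditioning event has probability at least $1-\beta$. Put
$$\mathcal J(y)=\{i:|u_i^\intercal y|\ge1\},\qquad \mu_s=\max_i|u_i^\intercal y_s|.$$

The procedure $\mathrm{Draw}$, used only when some $g_i>0$, repeats the following steps until $J\ne\varnothing$, and returns $(s,J)$.

1. Choose $s\in[r]$ with probability proportional to $\mu_s^2$.
2. Choose $t$ uniformly from $(0,4\mu_s^2)$, and choose a fresh $z$.
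3. Set $J=\mathcal J(y_s/\sqrt t+z)$.

To describe its output, define for nonempty $J$
$$R(y,J)=\int_0^\infty\Pr_z\big[\mathcal J(y/\sqrt t+z)=J\big]\,dt,\qquad R=\sum_s\sum_{J\neq\varnothing}R(y_s,J).$$

**Lemma 2.3.** *Let $\delta\le1/20$. Then $\mathrm{Draw}$ returns $(s,J)$ with probability $R(y_s,J)/R$, after at most five trials in expectation. Moreover $\sum_s\mu_s^2\le(1+\delta)^2R$, and*
$$\frac{g_i}{(1+\delta)^2}\le R\,\Pr(i\in J)\le\frac{g_i}{(1-\delta)^2}.$$

*Proof.* Since $|u_i^\intercal z|\le\delta$, the index $i$ belongs to $\mathcal J(y/\sqrt t+z)$ whenever $t\le(u_i^\intercal y)^2/(1+\delta)^2$, and only if $t\le(u_i^\intercal y)^2/(1-\delta)^2$. In particular, the integrand of $R(y_s,J)$ vanishes for $t\ge4\mu_s^2$.

The proposed pair $(s,t)$ is uniform on the region $0<t<4\mu_s^2$, so the output has the stated law. Integrating the two conditions over $t$ and summing over $s$ gives the inequalities. A trial succeeds with probability $R/(4\sum_s\mu_s^2)\ge1/5$. □

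### 2.4. An Algorithm for Sparse Regression.

We now fix the parameters:
$$\delta=\frac{\epsilon}{20},\qquad K_0=(1+8\delta)\alpha k,\qquad H=\lceil8\delta^{-2}\log n\rceil,\qquad\beta=\frac1{nH},$$
$$\theta=\frac{\log(1/\beta)}{\omega^2},\qquad\nu=\frac{\zeta^2}{8k},\qquad W=\max\Big\{\frac{\theta}{\beta\nu},\ \frac{\alpha^2}{(\alpha-1)^2\zeta^2}\Big\}.$$
Observe that $1\le\theta=O(\epsilon^{-2}\log^2(n/\epsilon))$.

**Algorithm 1** The reweighted $\eta$-greedy method

```
h ← (0, ..., 0)
while max_i h_i < H do
    p_i ← (1+δ)^{h_i},   π_i ← K₀ p_i / Σ_l p_l
    w ← Balance(π), and record w
    if max_i g_i ≤ ν then exit the loop
    (s, J) ← Draw
    h_i ← h_i + 1 for every i ∈ J
end while
w* ← the recorded w with the smallest η(w)
return the set from Lemma 2.1 for w* and K = ⌈(α+ε)k⌉ + 1
```

Every draw increases some $h_i$, so there are at most $nH$ rounds. Since $\pi_i\ge n^{-1}(1+\delta)^{-H}$, each call to $\mathrm{Balance}$ makes $O(nH+n\delta^{-1}\log(nW))$ updates. This proves the running time in Theorem 1.1.

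By Lemma 2.2, every recorded $w$ satisfies
$$d(w)\le(1+\delta)(1+8\delta)\alpha k\le(1+10\delta)\alpha k\le(\alpha+\epsilon)k.\tag{2.2}$$
So Lemma 2.1 applies in the last line, and it remains to bound $\eta(w^*)$.

## 3. Reusing the Random Signs

We call the vector $h$ the *state*. It determines $w$, $N$, the active set and the vectors $u_i$, without reference to $B$. For $j\in S$, put
$$v_j=\|X_j\|^2\,a_j^\intercal Na_j .$$
For active $j$, this is the score that $j$ would have if it were the only contribution to $B$. We say that a state *cancels* $j$ if $j$ is active and $g_j<(1-\delta)v_j$.

**Theorem 3.1.** *Under the hypotheses of Theorem 1.1, with probability at least $1-3n^{-3}$, no state at which the algorithm records weights cancels any $j\in S$.*

For the rest of this section, fix $j\in S$ and condition on the signs of all other rows. Let $\xi\in\{\pm1\}^r$ be the signs of row $j$. In a given state, write
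$$b_s=|X_{js}|\,\|N^{1/2}a_j\|,\qquad\text{so that}\qquad \sum_sb_s^2=v_j .$$

### 3.1. A Fixed State.

**Lemma 3.2.** *A fixed state cancels $j$ for at most a fraction $e^{-\delta\rho/2}$ of the sign vectors $\xi$.*

*Proof.* We may assume that $j$ is active. Then $u_j^\intercal y_s=\xi_sb_s+x_s$, where $x\in\mathbb R^r$ does not depend on $\xi$. Thus
$$g_j=v_j+2\sum_s\xi_sb_sx_s+\|x\|^2.$$
Cancellation requires $x\ne0$ and
$$\sum_s\xi_sb_sx_s<-\tfrac12\big(\delta v_j+\|x\|^2\big)\le-\sqrt{\delta v_j}\,\|x\|.$$
Since $X$ is $\rho$-spread, $\sum_sb_s^2x_s^2\le v_j\|x\|^2/\rho$. Hoeffding's inequality gives the result. □

### 3.2. The Information in One Round.

The vector $y_s$ depends on $\xi$ only through $\xi_s$. Let $y_s^+$ and $y_s^-$ be its two possible values, and define
$$\bar R(s,J)=\tfrac12\big(R(y_s^+,J)+R(y_s^-,J)\big),\qquad\bar R=\sum_{s,J}\bar R(s,J).$$
All sums over $J$ are over nonempty sets. We compare the true law of a draw with a reference law:
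$$P(s,J)=\frac{R(y_s,J)}{R},\qquad Q(s,J)=\frac{\bar R(s,J)}{\bar R}.$$
If $\bar R=0$, set $Q=0$. For a given state, $Q$ does not depend on $\xi$. Also $Q>0$ wherever $P>0$, and we omit terms with $Q=0$ below.

**Lemma 3.3.** *Suppose that the state does not cancel $j$, and that $\max_ig_i>\nu$. Let $P_j$ be the probability under $P$ that $j\in J$. Then, for an absolute constant $C_1$,*
$$\sum_{s,J}\frac{P(s,J)^2}{Q(s,J)}\le1+C_1(\beta+\theta P_j).$$

*Proof.* By Lemma 2.3, we have $\nu<\max_ig_i\le\sum_s\mu_s^2\le2R$. If $j$ is active, then $v_j\le g_j/(1-\delta)\le2RP_j$. If $j$ is inactive, then $v_j\le1/W\le\beta\nu/\theta\le2R\beta/\theta$. In both cases,
$$v_j\le2R\qquad\text{and}\qquad\theta v_j\le2R(\beta+\theta P_j).\tag{3.1}$$

Put $t_s=4(\mu_s+2b_s)^2$. Since $\|y_s^+-y_s^-\|=2b_s$, the integrands of both $R(y_s^\pm,J)$ vanish for $t\ge t_s$. Hence
$$\bar R\le\sum_st_s\le8\sum_s\mu_s^2+32v_j\le80R.\tag{3.2}$$

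We next bound the effect of flipping one sign. For two probability densities, let $D$ be the $L^2$ distance between their square roots. The distance between the law of $z$ and the unconditioned Gaussian is at most $\sqrt{2\beta}$. Two Gaussians with covariance $\omega^2I$, whose means are $2b_s/\sqrt t$ apart, satisfy
$$D^2=2-2e^{-b_s^2/(2\omega^2t)}\le\frac{b_s^2}{\omega^2t}.$$
By the triangle inequality, the laws of $y_s^+/\sqrt t+z$ and $y_s^-/\sqrt t+z$ satisfy
$$D_s(t)^2\le\min\Big\{2,\ \frac{2b_s^2}{\omega^2t}+16\beta\Big\}.$$

Regard the square roots of these two densities as functions of $(t,y)$. Their $L^2$ norms on the region $\{t<t_s,\ \mathcal J(y)=J\}$ are $R(y_s^\pm,J)^{1/2}$. These regions are disjoint for different $J$, so the reverse triangle inequality gives
$$\sum_J\Big(R(y_s^+,J)^{1/2}-R(y_s^-,J)^{1/2}\Big)^2\le\int_0^{t_s}D_s(t)^2\,dt\le18\beta t_s+2\theta b_s^2 .$$
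In the last step, we split the integral at $\beta t_s$.

For nonnegative $x,x'$, not both zero, we have $\frac{(x-x')^2}{2(x+x')}\le(\sqrt x-\sqrt{x'})^2$. Summing over $s$ and using (3.1) and (3.2), we obtain
$$\chi:=\sum_{s,J}\frac{\big(R(y_s,J)-\bar R(s,J)\big)^2}{\bar R(s,J)}\le1440\beta R+2\theta v_j\le1444\,R(\beta+\theta P_j).$$
Finally, since $\bar R(2R-\bar R)\le R^2$,
$$\sum_{s,J}\frac{P^2}{Q}=\frac{\bar R\,(\chi+2R-\bar R)}{R^2}\le1+\frac{\bar R\chi}{R^2}.$$
The lemma follows from (3.2). □

### 3.3. The Whole Run.

*Proof of Theorem 3.1.* A *transcript* $o$ is a sequence of at most $nH$ pairs $(s,J)$, and it determines a state. Let $P_\xi(o)$ be the probability that a run with signs $\xi$ begins with $o$. Let $Q(o)$ be the product of the reference probabilities along $o$. Then $Q(o)$ does not depend on $\xi$, and its sum over the transcripts of any given length is at most 1.

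Fix $\xi$, and follow the run until it ends or first reaches a state that cancels $j$. After $q$ draws, let $\Pi_q$ be the ratio $P_\xi(o)/Q(o)$ for the current transcript. Let $V_q$ be the sum of the probabilities $P_j$ over these draws, and let $h_j(q)$ be the number of times $j$ has been promoted. Consider
$$\Pi_q\,e^{-C_1(\beta q+\theta V_q)}\qquad\text{and}\qquad e^{V_q/2}\,2^{-h_j(q)} .$$
Both are nonnegative supermartingales starting at 1. For the first, this is Lemma 3.3. For the second, it follows from $1-P_j/2\le e^{-P_j/2}$.

By the maximal inequality, both stay below $n^4$ with probability at least $1-2n^{-4}$. Since $h_j(q)\le H$, on that event
$$V_q\le2H\log2+8\log n\le3H.$$
Since $\beta q\le1$, it follows that
$$\log\Pi_q\le\Gamma:=4\log n+C_1(1+3\theta H)=O\big(\epsilon^{-4}\log^3(n/\epsilon)\big).$$

Outside an event of probability $2n^{-4}$, the first transcript whose state cancels $j$ therefore satisfies $P_\xi(o)\le e^\Gamma Q(o)$. We now average over $\xi$ and apply Lemma 3.2:
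$$\begin{aligned}\Pr(j\text{ is ever cancelled})&\le2n^{-4}+e^\Gamma\sum_oQ(o)\Pr_\xi(\text{the state of }o\text{ cancels }j)\\&\le2n^{-4}+e^\Gamma(nH+1)e^{-\delta\rho/2}.\end{aligned}$$
If the constant $C$ in Theorem 1.1 is large enough, this is at most $3n^{-4}$. We conclude by averaging over the other rows and taking a union bound over $j\in S$. □

## 4. Sparse Regression with Many Responses

We now show that the true columns gain on the others until the loss is small. Write
$$c_\alpha=\frac{\alpha}{2\sqrt{\alpha-1}}\ge1,\qquad L_0=c_\alpha\|E\|+\zeta .$$

**Lemma 4.1.** *Suppose that a state cancels no $j\in S$, and that $\eta(w)>L_0^2$. Then $\max_ig_i>\nu$, and*
$$\sum_{j\in S}g_j\ge\frac{\sqrt{1-\delta}}{\alpha}\sum_{i=1}^n\pi_ig_i .$$

*Proof.* Put
$$L=\eta(w)^{1/2},\qquad U=\|NB\|\le L,\qquad G=(1-\delta)^{-1/2}\sum_{j\in S}g_j.$$
By Lemma 2.2,
$$\sum_i\pi_ig_i\le\sum_iw_i\|B^\intercal Na_i\|^2=\langle NB,(N^{-1}-I)NB\rangle=L^2-U^2.\tag{4.1}$$

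Substituting $B=AX+E$ into one factor of $\langle B,NB\rangle$ gives
$$L^2=\langle NB,E\rangle+\sum_{j\in S}\langle B^\intercal Na_j,X_j\rangle .$$
An active $j$ contributes at most $\sqrt{g_jv_j}\le g_j/\sqrt{1-\delta}$. An inactive $j$ contributes at most $LW^{-1/2}\|X_j\|$. Since $W^{-1/2}\le(1-1/\alpha)\zeta$ and $\sum_j\|X_j\|\le1$, we get
$$L^2\le U\|E\|+G+(1-1/\alpha)\zeta L.\tag{4.2}$$

If every $g_i\le\nu$, then $G\le2k\nu=\zeta^2/4\le\zeta L/4$. In that case (4.2) gives $L\le\|E\|+3\zeta/4$, contrary to $L>L_0$. This proves the first statement.

For the second, insert $U\|E\|\le U^2/\alpha+\alpha\|E\|^2/4$ into (4.2). This gives
$$G\ge\frac{L^2-U^2}{\alpha}+\Big(1-\frac1\alpha\Big)\Big(L(L-\zeta)-c_\alpha^2\|E\|^2\Big).$$
The last term is nonnegative because $L>L_0$. We finish with (4.1). □

*Proof of Theorem 1.1.* By Section 2.4, it suffices to show that some recorded $w$ has $\eta(w)\le L_0^2$. This is immediate if $S$ is empty. Otherwise, consider the potential
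$$\Phi=\Big(\sum_ip_i\Big)\prod_{j\in S}p_j^{-(1-\delta)/|S|}.$$
Initially $\Phi=n$, and always $\Phi\ge(\sum_ip_i)^\delta$. If some $h_i$ reaches $H$, then
$$\Phi\ge(1+\delta)^{\delta H}\ge e^{\delta^2H/2}\ge n^4.$$

Consider a draw from a state that satisfies the hypotheses of Lemma 4.1. Put
$$x=\frac1{K_0}\sum_{i\in J}\pi_i,\qquad x'=\frac{|J\cap S|}{|S|}.$$
By convexity, $(1+\delta)^{-u}\le1-\delta u/(1+\delta)$ for $u\in[0,1]$. So the draw multiplies $\Phi$ by
$$(1+\delta x)(1+\delta)^{-(1-\delta)x'}\le1+\delta\Big(x-\frac{1-\delta}{1+\delta}\,x'\Big).$$
Lemmas 2.3 and 4.1 give
$$\mathbb E\,x\le\frac{\sum_i\pi_ig_i}{(1-\delta)^2K_0R},\qquad\mathbb E\,x'\ge\frac{\sqrt{1-\delta}\,\sum_i\pi_ig_i}{(1+\delta)^2\alpha kR}.$$
Thus the expected multiplier is at most 1, provided that
$$(1+\delta)^3(1-\delta)^{-7/2}\le1+8\delta.$$
The left side is convex, and the inequality holds at $\delta=0$ and at $\delta=1/20$. It therefore holds for our $\delta$.

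It follows that $\Phi$ is a supermartingale until the hypotheses of Lemma 4.1 first fail. The probability that it reaches $n^4$ by that time is at most $n^{-3}$. By the first statement of that lemma, the loop cannot exit early while the hypotheses hold.

So with probability at least $1-n^{-3}$, some recorded state either cancels a feature or has $\eta(w)\le L_0^2$. Combining this with Theorem 3.1, with probability at least $1-4n^{-3}\ge1-1/n$,
$$\eta(w^*)\le L_0^2\quad\text{and no recorded state cancels any } j\in S.\tag{4.3}$$
This proves the theorem. □

When $\alpha=2$, the part of the noise that is orthogonal to the relevant columns drops out of the comparison. This gives a statistical guarantee.

**Corollary 4.2.** *Suppose that $X$ is $(C\log^3n)$-spread, and that $E$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, independent of $X$. Run Algorithm 1 with $\alpha=2$, $\epsilon=1$ and $\zeta=\min\{1,\sigma/\sqrt m\}$. Let $\widehat X$ be a least squares fit on $T$. Then $\widehat X$ has at most $3k+1$ nonzero rows, and with probability at least $1-2/n$,*
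$$\frac1{mr}\|A\widehat X-AX\|^2=O\Big(\frac{\sigma^2k}{m}\Big).$$
*The implied constant is absolute.*

*Proof.* Apply Theorem 1.1 conditionally on $E$. Let $F$ be the orthogonal projection onto the span of $A_{S\cup T}$, which has dimension at most $5k$. Subtracting $\|(I-F)E\|^2$ from both sides of $\|B-A\widehat X\|^2\le(\|E\|+\zeta)^2$ gives
$$\|AX+FE-A\widehat X\|^2\le\|FE\|^2+2\zeta\|E\|+\zeta^2 .$$
Hence
$$\|A\widehat X-AX\|\le2\|FE\|+\big(2\zeta\|E\|+\zeta^2\big)^{1/2}.$$

For a fixed $T$, Gaussian concentration gives $\|FE\|\le\sigma(\sqrt{5kr}+u)$, except with probability $e^{-u^2/2}$. There are at most $(n+1)^{4k}$ possible sets $T$, and $r\ge\rho=\Omega(\log n)$. With probability at least $1-1/n$, we therefore have $\|FE\|=O(\sigma\sqrt{kr})$ for all of these sets, and also $\|E\|=O(\sigma\sqrt{mr})$. The result follows. □

For comparison, least squares on $k$ known independent columns has expected error exactly $\sigma^2k/m$.

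**Remark 4.3.** *The coefficients need not be centered. Suppose that $X=X^0+X^1$, where both matrices are supported on $S$, the matrix $X^0$ is fixed, and $X^1$ is $\rho$-spread with random signs. Assume that $\|X_j^0\|+\|X_j^1\|\le\phi\|X^1_j\|$ for all $j$, and that the left sides sum to at most 1. Then Theorem 1.1 holds with $k$ replaced by $\phi k$. Indeed, Section 3 applies with $v_j$ and $b_s$ defined from $X^1$. In Lemma 4.1, the contribution of an active index grows by at most the factor $\phi$, and the new values of $K_0$ and $\nu$ absorb this.*

## 5. Compressed Sensing

In compressed sensing, we want to recover $X$ itself. With fewer than $2k$ rows, a sparse fit need not be unique in the worst case. We will instead read the support from the weights $w^*$.

Let $K=\lceil(\alpha+\epsilon)k\rceil<n$, and let $\gamma$ be the smallest singular value of any submatrix formed by $K+1$ columns of $A$. We assume only that every $K+1$ columns are independent, so that $\gamma>0$. Let $N$ be the matrix associated with $w^*$, and let $T'$ consist of $K$ indices with the smallest values of $a_i^\intercal Na_i$.

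**Theorem 5.1.** *Under the hypotheses of Theorem 1.1, with probability at least $1-1/n$, the set $T'$ contains every $j$ for which*
$$\|X_j\|>\frac{2\sqrt{K+1}}{\gamma}\,\big(c_\alpha\|E\|+\zeta\big).$$

*Proof.* Assume (4.3), and let $j\in S\setminus T'$. Let $F$ be the orthogonal projection onto the span of the columns in $T'\cup\{j\}$. By (2.2),
$$\operatorname{tr}(NF)\ge K+1-\operatorname{tr}(I-N)\ge1.$$
We also have $\sum_{i\in T'\cup\{j\}}a_ia_i^\intercal\succeq\gamma^2F$. By the choice of $T'$,
$$(K+1)\,a_j^\intercal Na_j\ge\sum_{i\in T'\cup\{j\}}a_i^\intercal Na_i\ge\gamma^2 .$$
Thus $v_j\ge\gamma^2\|X_j\|^2/(K+1)$.

If $j$ is active, then $v_j\le g_j/(1-\delta)\le\eta(w^*)/(1-\delta)\le4L_0^2$. If $j$ is inactive, then $v_j\le1/W\le L_0^2$. In either case, $\|X_j\|\le2\sqrt{K+1}\,L_0/\gamma$. □

**Corollary 5.2.** *Let $0<\epsilon\le1$ and $K=\lceil(1+\epsilon)k\rceil<n$, and suppose that every $K+1$ columns of $A$ are independent. Suppose that $X$ has random signs and is $(C'\epsilon^{-5}\log^3(n/\epsilon))$-spread, for a suitable absolute constant $C'$. Given a positive lower bound $\gamma_0$ on $\gamma\min_{j\in S}\|X_j\|$, we can recover $X$ exactly from $AX$ with probability at least $1-1/n$. The expected time is polynomial in $m$, $n$, $r$, $1/\epsilon$ and $\log(1/\gamma_0)$.*

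*Proof.* Apply Theorem 5.1 with $E=0$, $\alpha=1+\epsilon/2$, $\zeta=\gamma_0/(4\sqrt{K+1})$, and $\epsilon/2$ in place of $\epsilon$. Then $S\subseteq T'$. The columns of $A_{T'}$ are independent, so solving $A_{T'}Z=AX$ gives $X$. □

The conditioning of $A$ affects only the running time, and only logarithmically. The corollary applies to every *full spark* matrix, meaning that every $m$ columns are independent, once $m\ge(1+\epsilon)k+2$. For example, it applies almost surely when the rows are drawn independently from a Gaussian with any nonsingular covariance. The number of rows is nearly optimal, since for $m\le k$ every set of $k$ columns fits the data exactly.

We can also regard $A$ as the parity check matrix of a real maximum distance separable code. For fixed $\epsilon$, the corollary then says that any such code, interleaved polylogarithmically many times, can be efficiently decoded from $\lfloor(m-2)/(1+\epsilon)\rfloor$ corrupted positions. The positions may be adversarial, provided that the error values are spread and have random signs. The general decoder of Metzner and Kapturowski [23] needs an interleaving depth at least as large as the number of errors.
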